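# Estimating integrated powers of a density over Besov balls using random dyadic partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\int f^m$, for an integer $m\ge2$, when the density $f$ lies in a known ball of $B^s_{p\infty}(\mathbb R^d)$, with $s>0$ and $1\le p\le\infty$. For uniformly bounded densities we find the minimax rate, up to constants, for all values of the parameters. Without boundedness we find it whenever the space embeds in $L_m$, except in two boundary cases where a power of $\log n$ remains undetermined. The classical rate $n^{-1/2}\vee n^{-4s/(d+4s)}$ can fail for small $p$ and, if $m\le 3$, for large $p$. In one zone the exact rate contains a negative power of $\log n$. For Hölder densities with unrestricted support, $\int f^2$ is estimable at rate $n^{-1/2}$ if and only if $s/d\ge(\sqrt{17}-1)/8$.

## 1. Introduction

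We observe $n$ independent points of $\mathbb R^d$ with an unknown density $f$, and wish to estimate $T(f)=\int f^m$ for an integer $m\ge2$. The density belongs to a ball $\mathcal F$ of $B^s_{p\infty}(\mathbb R^d)$, or to a uniformly bounded part $\mathcal F_b$ of this ball. Its support is unrestricted. We write $R_n(\mathcal F)$ and $R_n(\mathcal F_b)$ for the minimax root mean squared errors, and put
$$\sigma=\frac sd,\quad u=\sigma p,\quad \zeta=p+u-m,\quad \tau=\frac{\sigma}{1-1/p},\quad \rho_0=\min\Big\{\frac12,\frac{4\sigma}{1+4\sigma}\Big\}.$$

The rate $n^{-\rho_0}$ was found for the square by Bickel and Ritov (1988). Birgé and Massart (1995) showed that it is a lower bound for general smooth integral functionals, and Laurent (1996) obtained efficiency in the regular case. Kerkyacharian and Picard (1996) attained it for the cube on the line, over balls of $B^s_{2\infty}\cap B^s_{\infty\infty}$. Tchetgen, Li, Robins and van der Vaart (2008) treated higher integer powers, and Mukherjee, Tchetgen Tchetgen and Robins (2015) treated adaptation over Hölder balls. As summarized by Goldenshluger and Lepski (2022b, Section 4.2), this theory gives the rate $n^{-\rho_0}$ for compactly supported densities with $p\ge m$.

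Less is known outside that range. Cai and Low (2005) solved the case $m=2$, $p<2$ in Gaussian white noise. Goldenshluger and Lepski (2022a, b) obtained minimax rates on $\mathbb R^d$ for the norm $\|f\|_m$, which is hardest to estimate where it is small. For $\int f^2$ and $p=\infty$ they deduced the lower bound $n^{-\min\{1/2,\,2\sigma/(1+\sigma)\}}$, and left open whether it is sharp (2022a, Section 3.6).

We prove that the minimax exponent for $T$ is the smaller of $\rho_0$ and the number in the last column below.

| Theorem | Class | Conditions | Competing exponent |
|---|---|---|---|
| 1 | $\mathcal F_b$ | $p\le m$ | $\rho_1=\dfrac{mu}{m-1+2u}$ |
| 2 | $\mathcal F$ | $p\le m$, $\ \sigma>\frac1p-\frac1m$ | $\rho_2=\dfrac{(m-1)u+\zeta}{m-1+\zeta+\zeta_+}$ |
| 3 | $\mathcal F$ or $\mathcal F_b$ | $p>m$ | $\rho_3=\dfrac{(m-1)\tau}{1+\tau}+\dfrac{\tau}{1+2\tau}$ |

The condition on $\sigma$ in the second row is the one under which $B^s_{p\infty}\subset L_m$. Upper and lower bounds agree up to constants, except in two boundary cases of Theorem 2. The case $m=p=3$ contains the cubic theorem of Kerkyacharian and Picard, and the other cases show how far its hypotheses can be weakened. Theorem 3 answers the question of Goldenshluger and Lepski in the negative.

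The proofs have four ingredients.

1. We split $T$ into multiresolution terms and estimate only some of them by $U$-statistics. This scheme comes from Kerkyacharian and Picard (1996); see also Robins, Li, Tchetgen and van der Vaart (2008).
2. We start the expansion on a random partition whose cubes have mass at most of order $1/n$. This empirical Calderón–Zygmund decomposition replaces both boundedness and compact support.
3. In one zone, oscillating weights gain a power of $\log n$. This gain, and the matching of moments in the lower bounds, descend from work on nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999), Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016).
4. In the lower bounds, one part of the density hides the clusters of observations produced by another. Sparse priors were used by Cai and Low (2005), and priors whose moments agree except at one order by Goldenshluger and Lepski (2022a).

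Section 2 collects the analytic facts. Section 3 treats bounded densities, Section 4 removes the bound, and Section 5 deals with $p>m$. The estimates of the individual terms and the lower bounds are in the Appendix.

## 2. Piecewise polynomials and Besov spaces

### 2.1. Algebraic properties of the projections

Put $b=2^d$ and $\ell=\lfloor s\rfloor+1$. Let $\mathcal D_j$ be the set of dyadic cubes of level $j$, that is, of volume $b^{-j}$. Let $I_j(y)$ be the cube of $\mathcal D_j$ containing $y$, and $E_jf(y)$ the mean of $f$ over it.

Let $P_j$ and $P_j^*$ be the orthogonal projections onto piecewise polynomials on $\mathcal D_j$ whose degree in each variable is less than $\ell$ and less than $m\ell$, respectively. Their kernels are bounded by $Cb^j1\{x\in I_j(y)\}$. In particular, they are uniformly bounded on every $L_q$.

Fix a level $i$. Set $F_i=P_if$ and $F_j=(P_j-P_{j-1})f$ for $j>i$. For a multi-index $\mathbf j$ with $i\le j_1\le\dots\le j_{m-1}=j_m$, define
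$$g_l=F_{j_l}\ \ (l<m),\qquad g_m=\alpha F_{j_m}+\alpha'(P^*_{j_m}-P_{j_m})f,\qquad \Gamma_{i,\mathbf j}=g_1\cdots g_m .$$
Here $\alpha$ and $\alpha'$ count the distinct rearrangements of $\mathbf j$ and of $(j_1,\dots,j_{m-1},j_m+1)$. If $\sum F_j$ converges absolutely to $f$ in $L_m$, then
$$\int_Jf^m=\sum_{\mathbf j}\int_J\Gamma_{i,\mathbf j},\qquad J\in\mathcal D_i.\tag{1}$$

To see this, expand the power and sort the indices. The terms whose largest index exceeds $j_{m-1}$ add up to $\alpha'\int_Jg_1\cdots g_{m-1}(f-P_{j_m}f)$. In this integral $f$ may be replaced by $P^*_{j_m}f$, because $g_1\cdots g_{m-1}1_J$ lies in the range of $P^*_{j_m}$.

Call $g_l$ *coarse* if $j_l=i$, and a *detail* otherwise. The number of details is denoted by $r$, so $r\in\{0,2,3,\dots,m\}$. When $r=m$, the product $\Gamma_{i,\mathbf j}$ does not depend on $i$. We write $k_l=b^{j_l}$, and a bar denotes the geometric mean over the details.

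### 2.2. Besov spaces

Let $|f|_{s,p}=\sup_{h\ne0}|h|^{-s}\|\Delta_h^\ell f\|_p$, where $\Delta_h^\ell$ is the difference operator of order $\ell$. For a fixed $L>0$, let $\mathcal F$ be the set of densities in $L_p$ with $|f|_{s,p}\le L$, and let $\mathcal F_b=\{f\in\mathcal F:\|f\|_\infty\le L\}$.

Whitney's inequality, summed over cubes [see DeVore and Popov (1988)], gives
$$\|f-P_jf\|_p\le C|f|_{s,p}\,b^{-\sigma j}.\tag{2}$$
Note that $(P_j^*-P_j)f=P_j^*(f-P_jf)$ and that all norms on polynomials of bounded degree are equivalent. Hence every detail satisfies
$$\|g_l\|_1\le C,\qquad\|g_l\|_p\le Ck_l^{-\sigma},\qquad\|g_l\|_\infty\le Ck_l^{1/p-\sigma}.\tag{3}$$
On $\mathcal F_b$ we also have $\|g_l\|_\infty\le C$. By interpolation, $\|g_l\|_m$ decays geometrically in each row of the table. Thus (1) holds with absolute convergence, and $T$ is bounded on the class.

When $\sigma>1/p-1/m$, define $Q\in(m,2m]$ by $1/Q=\max\{1/p-\sigma,\,1/(2m)\}$. For $f\in\mathcal F$, $1\le q<Q$ and measurable $\Omega$,
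$$\|f\|_q\le C,\qquad\int_\Omega f^q\le C|\Omega|^{1-q/Q}.\tag{4}$$
Since $|\{f>x\}|\le1/x$, it suffices to show that $|\{f>x\}|\le Cx^{-Q}$ for large $x$. If $p\ge Q$, this follows from $\|f\|_p\le C$, which is a consequence of (2) with $j=0$. If $p<Q$, then (3) gives $\|P_jf\|_\infty\le Cb^{j/Q}$. Choose $b^j\asymp x^Q$ so that this is at most $x/2$. By (2) and $u\ge1-p/Q$, we get $|\{f>x\}|\le Cx^{-p}b^{-uj}\le Cx^{-Q}$.

**Remarks.**

1. The letters $c,C$ denote positive constants that do not depend on $n$, $f$ or the levels.
2. In the upper bounds we assume that $n=b^{i_0}$ and that we observe three independent Poisson samples of intensity $nf$. To reduce to this case, take for $n$ the largest power of $b$ below one sixth of the sample size. Draw a Poisson number, with mean $3n$, of observations and split them at random. If there are too few observations, return zero. This has exponentially small probability, and $T$ is bounded.
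3. We write $\mu(dx)=f(x)\,dx$ and $\lambda_J=n\mu(J)$.

## 3. Estimation for bounded densities

The bounded case needs no random partition, and it introduces the rule used throughout.

A *block* is a product $\Gamma=\Gamma_{i,\mathbf j}$ together with a family $\mathcal C\subset\mathcal D_i$, which may depend on the first sample. Its value is $\sum_{J\in\mathcal C}\int_J\Gamma$. Let $K_l$ be the kernel of $f\mapsto g_l$, and put
$$G_J(x_1,\dots,x_m)=\int_J\prod_{l=1}^mK_l(y,x_l)\,dy,\qquad U_J=n^{-m}\sum G_J(X_{a_1},\dots,X_{a_m}).$$
The sum runs over ordered $m$-tuples of distinct points of the second sample, so that $EU_J=\int_J\Gamma$.

To each block we shall attach explicit numbers $A$ and $B$, independent of $f$. Estimating its value by $\sum_{J\in\mathcal C}U_J$ will have root mean squared error at most $CA$. Estimating it by zero will have error at most $CB$. When $r=0$ we set $B=\infty$.

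**Definition 1.** Given blocks whose values add up to $T(f)$, the *block estimator* $\hat T$ is the sum of $\sum_{J\in\mathcal C}U_J$ over the blocks with $A\le B$.

In our applications only finitely many blocks are kept. By Minkowski's inequality,
$$\big(E(\hat T-T(f))^2\big)^{1/2}\le C\sum_{\rm blocks}\min(A,B).\tag{5}$$

**Theorem 1.** *If $s>0$ and $1\le p\le m$, then $R_n(\mathcal F_b)\asymp n^{-\min(\rho_0,\rho_1)}$.*

**Remark.** Take $m=3$, $d=1$, $s<1/4$ and $p\le3$. The rate $n^{-4s/(1+4s)}$ holds on $\mathcal F_b$ if and only if $p\ge8/(3+4s)$. For $p=2$ the rate is $n^{-3s/(1+2s)}$.

### 3.1. Proof of Theorem 1

Use (1) with $i=i_0$ and $\mathcal C=\mathcal D_{i_0}$, so that $\lambda_J\le L$. Put $y_l=k_l/n$ and $u_r=\sigma\min(r,p)$. By Lemma 1 of the Appendix we may take
$$A=(n^{-1}y_1\cdots y_{m-1})^{1/2},\qquad B=(n\bar y)^{-u_r}.$$
The block with $r=0$ contributes $n^{-1/2}$ to (5). By Lemma 2, the blocks with $r\ge2$ details contribute at most $Cn^{-ru_r/(r-1+2u_r)}$.

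If $r\le p$, this exponent is
$$\frac{r^2\sigma}{r-1+2r\sigma}\ge\frac{4\sigma}{1+4\sigma}\ge\rho_0,\tag{6}$$
because $(r-2)^2+4\sigma r(r-2)\ge0$. If $r>p$ and $u\ge1/2$, it is at least $1/2$. If $r>p$ and $u<1/2$, it decreases with $r$ and so is at least $\rho_1$.

The lower bound is proved in A.5.1 and A.5.2. □

## 4. Estimation without boundedness

In this section $p\le m$ and $\sigma>1/p-1/m$. For a level $i$, write
$$H=b^i/n,\qquad\nu=nH^{1-Q},$$
and let $i_*$ be the largest level with $\nu\ge1$.

*The partition.* Start from the root cubes $\mathcal D_{i_0}$. Split a cube into its $b$ children whenever its level is below $i_*$ and it contains at least $9m$ points of the first sample. The cubes left at the end are the *leaves*. We apply (1) on each leaf and group the terms as follows.

*Mixed terms.* For $i_0\le i\le i_*$ and each $\mathbf j$ with $r<m$, take $\Gamma_{i,\mathbf j}$ and the family of leaves of level $i$. With $y_l=b^{j_l-i}$, set
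$$\begin{aligned}A&=H^{m-Q}(\nu^{-1}y_1\cdots y_{m-1})^{1/2},\\ B&=H^{m-Q}(\nu\bar y)^{-u_r}\prod_{\rm details}\min\{y_l,(\nu y_l)^{1/Q}\}^{(1-p/r)_+}.\end{aligned}\tag{7}$$

*Pure terms.* The products with $r=m$ do not depend on the level of the leaf, so we merge them across levels. For each $\mathbf j$ with $j_1>i_0$, take $\Gamma_{j_1-1,\mathbf j}$ and the family of cubes of level $j_1-1$ that are contained in a leaf. Define $A$ and $B$ by (7) with $H=1$, $\nu=n$ and $y_l=k_l/n$.

These choices are admissible by Lemmas 1 and 3. For $A$, and for the pure terms, this is a substitution using (3) and (4). For $B$ in the mixed terms, use
$$\min(k_l/n,\,k_l^{1/Q})=H\min\{y_l,(\nu y_l)^{1/Q}\}$$
and raise the inequality $H^{Q/p-1}(nH)^{-\sigma}\le\nu^{-\sigma}$ to the power $\min(r,p)$. That inequality holds because $H\ge1$ and $Q/p-1\le\sigma Q$.

**Definition 2.** The *partition estimator* is the block estimator built from the mixed and pure terms. In case (i) below it is modified as described in Section 4.3.

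**Theorem 2.** *Let $1\le p\le m$, $\sigma>1/p-1/m$ and $\rho=\min(\rho_0,\rho_2)$.*

*(i) If $\zeta>0$ and $\rho_2<\rho_0$, then*
$$R_n(\mathcal F)\asymp n^{-\rho}(\log n)^{-\kappa},\qquad\kappa=\frac{(m-1)(m-p)}{m-1+2\zeta}.$$

*(ii) If $\zeta=0$ and $\rho_2\le\rho_0$, or if $\zeta<0$ and $\rho_2=\rho_0$, then*
$$cn^{-\rho}\le R_n(\mathcal F)\le Cn^{-\rho}(\log n)^{m-1}.$$

*(iii) In all other cases, $R_n(\mathcal F)\asymp n^{-\rho}$.*

**Remarks.** By (6), the case $p=m$ falls under (iii) with $\rho=\rho_0$. The class of Kerkyacharian and Picard lies in a ball of $B^s_{3\infty}$ by interpolation, so their cubic theorem is included. For $m=3$, $d=1$, $s<1/4$ and $p\le3$, their exponent persists without boundedness exactly when
$$p\ge\max\Big\{\frac{3-4s}{1-s+4s^2},\ \frac{3+8s}{1+3s+8s^2}\Big\}.$$

For $m=2$, $d=1$, $p<2$ and $u<1/2$, the white noise exponent of Cai and Low (2005) is $(p+4u-2)/(2p+4u-2)$. This exceeds $\rho_2$, so the density problem is strictly harder.

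The lower bounds are in A.5.1–A.5.3. We prove the upper bounds in three steps.

### 4.1. Summation at one level

Let $H^{m-Q}S_r(\nu)$ be the sum of $\min(A,B)$ in (7) over the multi-indices with $r$ details. Then $S_0(\nu)=\nu^{-1/2}$. For $2\le r<p$, Lemma 2 and (6) give $S_r(\nu)\le C\nu^{-\rho_0}$.

For $r\ge\max(p,2)$, put $\zeta_r=p+u-r$. If $\zeta_r>0$, use $B\le H^{m-Q}\nu^{-u}\bar y^{-\zeta_r}$ and Lemma 2 to get
$$S_r(\nu)\le C\nu^{-e_r},\qquad e_r=\frac{(r-1)u+\zeta_r}{r-1+2\zeta_r}.\tag{8}$$
Note that $e_r$ is the mean of $u$ and $1/2$ with weights $r-1$ and $2\zeta_r$.

If $\zeta_r\le0$, write $B=H^{m-Q}\prod_{\rm details}\psi(y_l)^{1/r}$, where
$$\psi(y)=(\nu y)^{-u}\min\{y,(\nu y)^{1/Q}\}^{r-p}.$$
Below $y_*=\nu^{1/(Q-1)}$, the function $\psi$ is proportional to $y^{-\zeta_r}$. Above $y_*$ it is a power with exponent $(r-p)/Q-u\le r/Q-1<0$. Moreover $\psi(y_*)=y_*^{r-p-uQ}\le y_*^{r-Q}$. Summing over the $r-1$ free indices gives
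$$S_r(\nu)\le C\nu^{-(Q-r)/(Q-1)}(1+\log\nu)^{(r-1)1\{\zeta_r=0\}}.\tag{9}$$

### 4.2. Summation over the levels

Let $\rho_*=(Q-m)/(Q-1)$. If $Q=2m$, then $\rho_*>1/2$. Otherwise $Q=p/(1-u)$ and
$$\rho_*=\frac{p-m+mu}{p-1+u}=\frac{(m-1)u+\zeta}{m-1+\zeta}.\tag{10}$$
Thus $\rho_*\ge\rho$, and equality requires $\zeta\le0$ and $\rho_2\le\rho_0$.

Next, there is an $e\ge\rho$, with $e>\rho$ when $\rho_2<\rho_0$, such that $S_r(\nu)\le C\nu^{-e}$ for every $r<m$. We check each possibility.

- For $r=0$ or $r<p$, the exponent is at least $\rho_0$.
- In (9), the exponent exceeds $\rho_*$, which leaves room for the logarithm.
- In (8) with $u\ge1/2$, we have $e_r\ge1/2$.
- In (8) with $u<1/2$, the exponent $e_r$ exceeds $u$ and decreases strictly with $r$. Also $\rho_2=e_m$ if $\zeta>0$, and $\rho_2\le u$ if $\zeta\le0$. Hence $e_r>\rho_2$.

Now $H^{m-Q}=(\nu/n)^{\rho_*}$, and $\nu$ runs through a geometric progression in $[1,n]$. The mixed terms therefore contribute at most
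$$Cn^{-\rho_*}\sum_\nu\nu^{\rho_*-e}\le Cn^{-\min(e,\rho_*)}(\log n)^{1\{e=\rho_*\}}.\tag{11}$$
This is $O(n^{-\rho})$ unless $e=\rho_*=\rho$, which forces $\zeta\le0$ and $\rho_2=\rho_0$.

The pure terms contribute $S_m(n)$. By (8) and (9), this is $O(n^{-\rho})$ unless $\zeta=0$ and $\rho_*=\rho$, in which case a factor $(\log n)^{m-1}$ appears. The upper bounds in (ii) and (iii) follow.

### 4.3. The logarithmic gain

In case (i), both $e$ and $\rho_*$ exceed $\rho_2$, so (11) is negligible. Only the pure terms need improvement. Since $\rho_2=e_m<1/2$, we have $u<1/2$, and hence $m-p=u-\zeta<1/2$.

For a pure block put $z=y_m$ and $\Delta=\prod_{l<m}(z/y_l)$. Then
$$A=n^{-1/2}z^{(m-1)/2}\Delta^{-1/2},\qquad B\le B':=n^{-u}\bar y^{-\zeta}=n^{-u}z^{-\zeta}\Delta^{\zeta/m}.$$
Let $\eta=(1-2u)/(m-1+2\zeta)\in(0,1)$. At $\Delta=1$ and $z=n^\eta$, both $A$ and $B'$ equal $n^{-\rho_2}$.

Put $\gamma=\min\{1,(Q-m)/2\}$, and fix $\varepsilon>0$ with $(5+m+\gamma)\varepsilon\le\gamma\eta/4$. Call a block *central* if $\Delta\le n^\varepsilon$ and $n^{\eta-\varepsilon}\le z\le n^{\eta+\varepsilon}$.

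The noncentral blocks contribute $O(n^{-\rho_2-c})$. For $\Delta>n^\varepsilon$ this is the second assertion of Lemma 2. For $\Delta\le n^\varepsilon$ there are $O(\log^mn)$ choices of the ratios $z/y_l$. For each choice, the sum of $A$ over $z<n^{\eta-\varepsilon}$ is $O(n^{-\rho_2-\varepsilon/2})$, and the sum of $B'$ over $z>n^{\eta+\varepsilon}$ is $O(n^{-\rho_2-\zeta\varepsilon/2})$.

For the central blocks, let $t=\varepsilon\log n$ and
$$w(N)=1-\sum_{a=0}^N\frac{(-t)^a}{(2a+1)!}\,\frac{N!}{(N-a)!}.$$
Let $N_J$ be the number of points of the third sample in $J$. We estimate a central block by $\sum_{J\in\mathcal C}U_J$ if $A\le t^{p-m}B'$, and by $\sum_{J\in\mathcal C}w(N_J)U_J$ otherwise. By Lemma 4, the error is at most
$$C\min(A,\,t^{p-m}B')+Ce^{5t}y_1^{-\gamma/2}A.$$

There are $O(\log^mn)$ central blocks, and each has $y_1\ge n^{\eta-2\varepsilon}$ and $A\le n^{-\rho_2+m\varepsilon}$. Each second term is therefore $O(n^{-\rho_2-\gamma\eta/4})$. By Lemma 2, the first terms add up to at most $Cn^{-\rho_2}t^{-\kappa}$. □

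## 5. Extension to $p>m$

For large $p$ the difficulty comes from low densities spread over large sets. We handle them by starting the partition from larger cubes.

**Theorem 3.** *If $s>0$ and $m<p\le\infty$, then*
$$R_n(\mathcal F)\asymp R_n(\mathcal F_b)\asymp n^{-\min(\rho_0,\rho_3)}.$$

**Remarks.** For $m\ge4$ we always have $\rho_3>\rho_0$.

For $m=3$, $d=1$ and $p=\infty$, the rate is $n^{-\rho_0}$ if and only if $s\ge(\sqrt{73}-5)/24$. This is exactly the range in which the hypothesis $B^s_{2\infty}$ can be deleted from the cubic theorem of Kerkyacharian and Picard.

For $m=2$ and $p=\infty$, the exponent is
$$\min\Big\{\frac12,\ \frac\sigma{1+\sigma}+\frac\sigma{1+2\sigma}\Big\}.$$
It equals $1/2$ if and only if $\sigma\ge(\sqrt{17}-1)/8$. Below this threshold, the lower bound of Goldenshluger and Lepski is not sharp.

### 5.1. Proof of Theorem 3

Let $\rho=\min(\rho_0,\rho_3)$. Let $i_-$ be the smallest level with $b^{i(1+\tau)}\ge n$. The corresponding value of $H$ is $H_-\asymp n^{-\tau/(1+\tau)}$. Build the partition from the roots $\mathcal D_{i_-}$. For each level $i$ and each $\mathbf j$, now including $r=m$, form a block with the leaves of level $i$. Every block has $r<p$.

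*Levels $i>i_0$.* Formula (7) remains admissible, and $S_r(\nu)\le C\nu^{-\rho_0}$. Either $\rho_*>1/2$, or (10) gives $\rho_*>m\tau/(1+\tau)>\rho_3$. So $\rho_*>\rho$, and (11) bounds the contribution of these levels by $Cn^{-\rho}$.

*Levels $i_-\le i\le i_0$.* By Lemmas 1 and 3 we may take
$$A=H^{m-1}(n^{-1}y_1\cdots y_{m-1})^{1/2},\qquad B=H^{m-1}(nH^{1+1/\tau}\bar y)^{-r\sigma},$$
except that this $B$ is not available for $(i,r)=(i_-,m)$. The blocks with $r=0$ contribute $O(n^{-1/2})$ in total.

For fixed $r\ge2$, Lemma 2 bounds the contribution of one level by $C\Phi(H)$, where $\Phi(H)$ is a power of $n$ times a power of $H$. By (6), $\Phi(1)\le n^{-\rho_0}$. Since $r\sigma/(r-1)>\tau$, there is an $\varepsilon>0$ such that
$$\Phi(H_-)\le CH_-^{m-1}n^{-r\sigma/(r-1+2r\sigma)}\le Cn^{-\rho_3-\varepsilon}.$$
The inequality $\Phi(H)\le Cn^{-\rho}H^\varepsilon$ thus holds at both ends of $[H_-,1]$, and hence throughout. Summing over the levels gives $O(n^{-\rho})$.

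*The blocks with $(i,r)=(i_-,m)$.* Interpolating between $L_1$ and $L_p$ in (3) gives $\|g_l\|_m^m\le Ck_l^{-(m-1)\tau}$. By Hölder's inequality we may take $B=H_-^{m-1}\bar y^{-(m-1)\tau}$. Lemma 2 bounds their contribution by
$$CH_-^{m-1}n^{-\tau/(1+2\tau)}\asymp n^{-\rho_3}.$$

The lower bounds are in A.5.1, A.5.2 and A.5.4, and use only bounded densities. □

## APPENDIX

### A.1. Bounds on one block

Consider a block of level $i$, and let $H=b^i/n$. Let $\omega$ be the function equal to $P(J\in\mathcal C)^{1/2}(1+\lambda_J)^m$ on each $J\in\mathcal D_i$, and assume that $\omega\le C$.

With $j_l'=\max(j_l-1,i)$, we have $|K_l(y,x)|\le Ck_l1\{x\in I_{j'_l}(y)\}$. Consequently
$$|g_l|\le C\lambda_Jk_l/n\quad\text{on }J.\tag{12}$$

*The error of the $U$-statistic.* The kernel $G_J$ is supported in $J^m$. Integrating its last factor in $y$ gives $\|G_J\|_\infty\le Ck_1\cdots k_{m-1}$. By the inequalities of Hölder and Jensen,
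$$\int|G_J|\,d\mu^m\le C\int_J\prod_lE_{j_l'}f\le C\int_Jf^m.$$

Expand $U_J^2$ according to the number $a$ of points shared by the two tuples. Bound one kernel by its supremum; its free variables then contribute $\mu(J)^{m-a}$. This gives
$$\begin{aligned}EU_J^2&\le C\|G_J\|_\infty\int|G_J|\,d\mu^m\sum_{a=0}^mn^{-a}\mu(J)^{m-a}\\&\le C\frac{k_1\cdots k_{m-1}}{n^m}(1+\lambda_J)^m\int_Jf^m.\end{aligned}\tag{13}$$
The $U_J$ are independent of one another and of $\mathcal C$. So the mean squared error of the block is $\sum_JP(J\in\mathcal C)\operatorname{Var}U_J$.

*The error of the zero estimate.* By Minkowski's inequality it is at most $\sum_JP(J\in\mathcal C)^{1/2}\int_J|\Gamma|$.

Suppose first that $2\le r<p$. Let $v=P(J\in\mathcal C)^{1/2}\lambda_J^{m-r}$ on $J$, so that $v\le\omega\le C$. By (12) and Hölder's inequality, the error is at most
$$CH^{m-r}\Big(\int v\Big)^{1-r/p}\prod_{\rm details}\|g_l\|_p.$$
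If $r<m$, we also have $v\le C\lambda_J$, and hence $\int v\le C/H$.

Suppose next that $r\ge p$. For each detail, bound $|g_l|^{1-p/r}$ using (12) or the supremum norm. The powers of $1+\lambda_J$ are absorbed by $\omega$. What remains is $\int\prod|g_l|^{p/r}\le\prod\|g_l\|_p^{p/r}$, the products being over the details. Together with (3), this proves the following lemma.

**Lemma 1.** *If $\omega\le C$, one may take $A^2=n^{-m}k_1\cdots k_{m-1}\int\omega f^m$ and, for $r\ge2$,*
$$B=\begin{cases}H^{m-r}V^{1-r/p}\,\bar k^{-r\sigma},&r<p,\\[2pt] H^{m-r}\,\bar k^{-u}\prod_{\rm details}\min(k_l/n,\|g_l\|_\infty)^{1-p/r},&r\ge p,\end{cases}$$
*or any upper bounds for these quantities. Here $V=\int\omega$; if $r<m$, one may instead take $V=1/H$.*

### A.2. Summation over the multi-indices

Let $r\ge2$, let $\alpha,\beta,v>0$, and put $\vartheta=(r-1)/(r-1+2v)$. Consider
$$S=\sum\min\{\alpha(y_1\cdots y_{r-1})^{1/2},\ \beta\bar y^{-v}\},$$
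where $y_1\le\dots\le y_{r-1}=y_r$ run over the powers of $b$.

Put $z=y_r$ and $\Delta=\prod_{l<r}(z/y_l)$. The two entries of the minimum are $\alpha z^{(r-1)/2}\Delta^{-1/2}$ and $\beta z^{-v}\Delta^{v/r}$. For fixed ratios $z/y_l$, the sum over $z$ is geometric on both sides of the crossing point. It is therefore at most
$$C\alpha^{1-\vartheta}\beta^\vartheta\Delta^{-v/(r(r-1+2v))}.$$
The ratios are powers of $b$, all at least $1$, so the remaining series are geometric too.

**Lemma 2.** *We have $S\le C\alpha^{1-\vartheta}\beta^\vartheta$. The terms with $\Delta>\Delta_0$ contribute at most $C\alpha^{1-\vartheta}\beta^\vartheta\Delta_0^{-c}$. The constants depend only on $b$, $r$ and $v$.*

### A.3. Bounds on the partition

A cube $J$ contained in a leaf either has fewer than $9m$ points or has level at least $i_*$. At those levels, (4) gives $\lambda_J\le Cn|J|^{1-1/Q}\le C$. Hence
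$$P(J\text{ is contained in a leaf})\le Ce^{-\lambda_J/2},\tag{14}$$
and $\omega\le C$ for all blocks of Sections 4 and 5.

Now let $\mathcal C$ be the family of leaves of a level $i$ other than the root level. The parent $J'$ of a leaf contains at least $9m$ points, an event of probability at most $\min(1,\lambda_{J'})^{9m}$. Taking the geometric mean with (14), we get on $J$
$$\omega\le C\min(1,\lambda_{J'})^{9m/4},\qquad\lambda_{J'}=bE_{i-1}f/H.$$
In particular $\omega\le CE_{i-1}f/H$, so $\int\omega\le C/H$.

The set $\Omega_x=\{E_{i-1}f>x\}$ satisfies $x|\Omega_x|\le\mu(\Omega_x)$. By (4), it follows that $|\Omega_x|\le Cx^{-Q}$ and $\int_{\Omega_x}f^m\le Cx^{m-Q}$. Also
$$\omega\le C\sum_{a\ge0}2^{-9ma/4}\,1_{\Omega_{H2^{-a}}}.$$
Since $9m/4>Q$, we obtain $\int\omega\le CH^{-Q}$ and $\int\omega f^m\le CH^{m-Q}$. The second bound also holds when $i=i_0$ is the root level, because then $H=1$.

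Finally, let $p>m$ and $i_-\le i\le i_0$. Interpolation in (2) gives
$$\|f-P_if\|_m^m\le Cb^{-i(m-1)\tau}\le CH^{m-1}.$$
By (12) and (14), $\omega|P_if|^m\le CH^m\lambda_J$ on $J$. Hence $\int\omega|P_if|^m\le CH^{m-1}$. We have proved the following.

**Lemma 3.** *All blocks of Sections 4 and 5 have $\omega\le C$. For the family of leaves of level $i$, put $V_H=\min(H^{-1},H^{-Q})$. Then $\int\omega f^m\le CH^mV_H$. If $i$ is not the root level, then also $\int\omega\le CV_H$.*

### A.4. Bounds on the weighted terms

Let $\Pi(x)=\sin\sqrt x/\sqrt x$. The factorial moments of the Poisson law give $Ew(N_J)=1-\Pi(t\lambda_J)$. The error of the weighted estimate of a pure block is therefore
$$\sum_{J\in\mathcal C}\big(w(N_J)U_J-E[w(N_J)U_J]\big)-\sum_{J\in\mathcal C}\Pi(t\lambda_J)\int_J\Gamma.$$

Since $0\le m-p<1/2$, we have $|\Pi(x)|\le x^{p-m}$. By (12), $|\Gamma|\le C(\lambda_J\bar y)^{m-p}\prod|g_l|^{p/m}$ on $J$. By Hölder's inequality and (3), the second sum is at most $Ct^{p-m}B'$ in absolute value.

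For the first sum, note that $w(0)=0$ and $|w(N)|\le2e^{\sqrt{tN}}\le2e^{5t+N/20}$. Hence
$$Ew(N_J)^2\le Ce^{10t}\min(1,\lambda_J)e^{\lambda_J/4}.$$
Given the first sample, the summands are independent and centered. By (13) and (14), the second moment of their sum is at most
$$Ce^{10t}A^2\sum_J\lambda_J^\gamma\int_Jf^m\le Ce^{10t}A^2y_1^{-\gamma}\int(E_{j_1-1}f)^\gamma f^m.$$
The last integral is at most $\int f^{m+\gamma}$, which is bounded by (4).

**Lemma 4.** *In the setting of Section 4.3, the weighted estimate of a pure block has root mean squared error at most $C(t^{p-m}B'+e^{5t}y_1^{-\gamma/2}A)$.*

### A.5. Lower bounds

We use the standard method of two fuzzy hypotheses, in the following form.

**Lemma 5.** *For each $n$, let $g_\pm$ be random nonnegative integrable functions, and put $f_\pm=g_\pm/\int g_\pm$. Suppose that:*

*(a) with probability tending to one, $\int g_\pm\ge1$ and $f_\pm$ belongs to the class considered, with some fixed radius $L_0$;*

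*(b) $T(f_\pm)=\theta_\pm+o_P(\delta)$ for nonrandom $\theta_\pm$ with $|\theta_+-\theta_-|\ge c\delta$;*

*(c) the unconditional laws of the Poisson processes of intensities $ng_\pm$ are at total variation distance at most $1/2$.*

*Then $R_{\lfloor n/2\rfloor}\ge c\delta$ for large $n$, whatever the radius $L$.*

*Proof.* A fixed dilation maps the class of radius $L_0$ into that of radius $L$ and multiplies $T$ by a constant. So assume $L=L_0$. With probability tending to one, the process supplies $\lfloor n/2\rfloor$ independent observations from $f_\pm$. Suppose that an estimator has risk at most $|\theta_+-\theta_-|/12$. Choosing the $\theta_\pm$ nearest to it gives a test whose two error probabilities add up to at most $2/9+o(1)$, by Chebyshev's inequality. This contradicts (c). □

Fix a smooth density $f_0$, supported in $(-1,2)^d$ and equal to $1/2$ on $[0,1]^d$. Fix also a smooth nonzero $\phi$, supported in $(0,1)^d$, with $0\le\phi\le1/2$. If the $\phi_l$ are copies of $\phi$ rescaled to disjoint cubes of volume $1/k$, then
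$$\Big|\sum a_l\phi_l\Big|_{s,p}\le Ck^{\sigma-1/p}\|(a_l)\|_{\ell_p}.\tag{15}$$
This follows from $\|\Delta_h^\ell g\|_p\le C\min(\|g\|_p,|h|^\ell\|\nabla^\ell g\|_p)$. The same bound holds for copies of $f_0$.

For two laws $\pi_\pm$, put $\Theta=\int(d\pi_+-d\pi_-)^2/(d\pi_++d\pi_-)$. This dominates the squared Hellinger distance. Hence their $k$-fold products are at total variation distance at most $(k\Theta)^{1/2}$.

Finally, let $Z_\pm^{(r)}$ be $1/r$ times a Binomial$(r,1/2)$ variable conditioned to be even or odd. By the formula for finite differences, their moments agree below order $r$ and differ at order $r$.

#### A.5.1. Two-point bounds

Take $g_+=f_0$ and $g_-=f_0(1+cn^{-1/2}f_0^{m-1})$. Then $n\int(\sqrt{g_+}-\sqrt{g_-})^2\le Cc^2$, so (c) holds for small $c$. Also
$$T(f_-)-T(f_0)=mcn^{-1/2}\operatorname{Var}_{f_0}\!\big(f_0^{m-1}(X)\big)+O(1/n),$$
and the variance is positive. This gives the bound $n^{-1/2}$ on $\mathcal F_b$.

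Now let $\zeta\le0$ and $\rho_2\le1/2$. Take $g_+=f_0$ and $g_-=f_0+(k/n)\phi_1$, with $k\asymp n^{p/(p+u-1)}$. Condition (a) follows from (15). Condition (c) holds because the added bump produces at most $1/2$ point on average. Moreover
$$T(f_-)-T(f_0)\ge ck^{m-1}n^{-m}-C/n\ge cn^{-\rho_2}.$$
This gives the bound $n^{-\rho_2}$ on $\mathcal F$. It is the $m$th power of the corresponding bound of Goldenshluger and Lepski (2022a) for the norm.

#### A.5.2. Bumps of bounded height

Divide $[0,1]^d$ into $k$ equal cubes and put $g_\pm=f_0+\sum_{l\le k}a_l\phi_l$. The $a_l$ are independent. Each is zero with probability $1-\varepsilon\ge1/2$, and otherwise is distributed as $aZ_\pm$. Here the $Z_\pm$ are fixed nonnegative variables with equal means and all moments finite.

We have
$$\int g_\pm=1+\Big(\int\phi\Big)k^{-1}\sum a_l,\qquad\int g_\pm^m=T(f_0)+k^{-1}\sum W(a_l),$$
where $W(x)=\int[(1/2+x\phi)^m-2^{-m}]$ has positive coefficients in degrees $1,\dots,m$. Both averages have standard deviation at most $C(a+a^m)(\varepsilon/k)^{1/2}$. In each application their means are bounded, and $\delta\asymp|E_+W(a_1)-E_-W(a_1)|$. By (15) and Chebyshev's inequality, conditions (a) and (b) then hold if
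$$k\varepsilon\to\infty,\qquad a\varepsilon^{1/p}k^\sigma\le C,\qquad(a+a^m)(\varepsilon/k)^{1/2}=o(\delta).\tag{16}$$
For $\mathcal F_b$, or when $p=\infty$, we also need $a$ and $Z_\pm$ to be bounded.

Write $g_\pm=(f_0-\sum\phi_l)+\sum(1+a_l)\phi_l$, and let $\lambda=n\int\phi/k$. The process can be generated, in the same way under both priors, from $k$ independent counts that are Poisson with mean $\lambda(1+a_l)$. Their laws $\pi_\pm$ satisfy $\pi_++\pi_-\ge\mathrm{Poi}_\lambda$. If $Z_\pm=Z_\pm^{(r)}$ and $\lambda a^2\le C$, then
$$\Theta\le\sum_N\frac{(\pi_+(N)-\pi_-(N))^2}{\mathrm{Poi}_\lambda(N)}=\varepsilon^2\sum_{j\ge r}\frac{(\lambda a^2)^j}{j!}(EZ_+^j-EZ_-^j)^2\le C\varepsilon^2(\lambda a^2)^r.$$

We make two choices.

- If $\sigma<1/4$, take $r=2$, $\varepsilon=1/2$, $a=ck^{-\sigma}$ and $k\asymp n^{2/(1+4\sigma)}$. Then $\delta=a^2\asymp n^{-\rho_0}$. This is the classical bound.
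- If $u<1/2$, take $r=m$, $a=1$, $\varepsilon=ck^{-u}$ and $k\asymp n^{m/(m-1+2u)}$. Then $\delta=\varepsilon\asymp n^{-\rho_1}$.

In both cases (16) holds, and $k\Theta\le1/4$ for small $c$. When $u\ge1/2$ we have $\rho_1\ge1/2$, so nothing more is needed for Theorem 1.

#### A.5.3. Tall bumps

Assume case (i) of Theorem 2, and keep the construction of A.5.2.

Let $\chi$ be a real, even, smooth, compactly supported function on $\mathbb R$, equal to $c_0\xi^{2m}$ on $[-1,1]$. Let $\varphi$ be the real Schwartz function whose Fourier transform is $\chi$. Then $\int x^{2j}\varphi(x)\,dx$ vanishes exactly when $j\ne m$. Choose $c_0>0$ so that the positive and negative parts $\varphi_\pm$ are probability densities. Let $Z_\pm$ be the square of a variable with density $\varphi_\pm$.

Put
$$t=64\log n,\qquad k^{m-1+2\zeta}\asymp n^m(nt)^{-2(m-p)},\qquad a=\frac1{\lambda t},\qquad\varepsilon=ca^{-p}k^{-u}.$$
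Then $k=n^{1+\eta+o(1)}$, with $\eta$ as in Section 4.3. So $\lambda\to0$, $a\to\infty$ and $k=o(n^2)$. Furthermore
$$\delta=\varepsilon a^m\asymp c\,(k^{m-1}/n^m)^{1/2}\asymp c\,n^{-\rho_2}(\log n)^{-\kappa}.$$
Since $k\varepsilon\asymp t^m/\delta\to\infty$, condition (16) holds. It remains to bound $\Theta$.

We have $\pi_+-\pi_-=\varepsilon\,\mathrm{Poi}_\lambda*q$, where $q(N)=\int\mathrm{Poi}_{x^2/t}(N)\varphi(x)\,dx$. For complex $v$ with $|v|<1$, put $z=(1-v)/t$, so that $\operatorname{Re}(1/z)\ge t/2$. Then
$$\begin{aligned}\sum_Nq(N)v^N&=\int e^{-zx^2}\varphi(x)\,dx=(4\pi z)^{-1/2}\int e^{-\xi^2/(4z)}\chi(\xi)\,d\xi\\&=c_0\frac{(2m)!}{m!}z^m+O(|z|^{-1/2}e^{-t/8}).\end{aligned}$$
The last step replaces $\chi$ by $c_0\xi^{2m}$, which changes the integrand only for $|\xi|>1$.

Split $q=q_1+q_2$ according to these two terms. Then $q_1$ is supported on $\{0,\dots,m\}$ and $|q_1|\le Ct^{-m}$. Cauchy's inequality on $|v|=1-n^{-3}$ gives $|q_2(N)|\le Ct^{1/2}n^{3/2-8}$ for $N\le n^3$. Markov's inequality gives $\sum_{N>n^3}|q(N)|\le Cn^{-3}$. Hence $\sum|q_2|\le Cn^{-3}$.

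At each $N$, distinguish which of $\mathrm{Poi}_\lambda*q_1$ and $\mathrm{Poi}_\lambda*q_2$ is larger in absolute value. This yields
$$\Theta\le4\varepsilon^2\sum_N\frac{(\mathrm{Poi}_\lambda*q_1)^2(N)}{\mathrm{Poi}_\lambda(N)}+2\sum_N|q_2(N)|\le C\varepsilon^2t^{-2m}\lambda^{-m}+Cn^{-3}.$$
Here we used $\sum_N\mathrm{Poi}_\lambda(N-j)^2/\mathrm{Poi}_\lambda(N)\le C\lambda^{-j}$ for $j\le m$ and $\lambda\le1$.

The first term on the right equals $C\delta^2\lambda^m$. Therefore $k\Theta\le Cc^2+o(1)$, and Lemma 5 applies for small $c$.

#### A.5.4. Low bumps on a large set

Let $p>m$, $k=n^{1/(1+\tau)}$ and $H=k/n=k^{-\tau}$. Let $Y$ be a $d$th power of an integer such that $Y^{(m-1)(1+2\tau)}\sim C_0n$, where $C_0$ is large. Put $\beta=Y^{-1-\tau}$ and $M=\lceil n/\beta\rceil$. Let $\tilde\phi_1,\dots,\tilde\phi_Y$ be the copies of $\phi$ on the $Y$ equal subcubes of $[0,1]^d$, normalized to be densities.

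Take $M$ disjoint cells, each a copy of $(-1,2)^d$ with its volume divided by $k$. Define $g_\pm$ independently on each cell, in the coordinates of $(-1,2)^d$:

- with probability $\beta$, it is the wide bump $Hf_0$;
- otherwise, it is the narrow bump $H\beta Z_\pm^{(m)}\tilde\phi_l$, with $l$ uniform and independent of $Z^{(m)}_\pm$.

Set $g_\pm=0$ elsewhere. In these coordinates, the Poisson intensity on a cell is $f_0$ or $\beta Z_\pm^{(m)}\tilde\phi_l$.

*Condition (a).* With probability tending to one, there are at most $2n=2k^{1+\tau}$ wide bumps. They have height $O(k^{-\tau})$ and volume of order $1/k$. There are $O((kY)^{1+\tau})$ narrow bumps, of height $O((kY)^{-\tau})$ and volume $1/(kY)$. Since $\sigma=\tau(1-1/p)$, inequality (15) bounds the seminorm of each family by a constant. Also $g_\pm$ is bounded, and $\int g_\pm\to3/2$ in probability.

*Condition (b).* The mass $\int g_\pm$ has the same mean under both priors, and standard deviation $O(n^{-1/2})$.

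A wide bump contributes $n^{-1}H^{m-1}T(f_0)$ to $\int g_\pm^m$. A narrow bump contributes a constant times $n^{-1}H^{m-1}\beta(\beta Y)^{m-1}(Z_\pm^{(m)})^m$, and $\beta Y\le1$. So $\int g_\pm^m$ has mean $O(H^{m-1})$ and standard deviation $O(H^{m-1}n^{-1/2})$. Its two means differ by a quantity of order
$$\delta=(H\beta Y)^{m-1}\asymp H^{m-1}n^{-\tau/(1+2\tau)}= n^{-\rho_3}.$$
As $H^{m-1}n^{-1/2}=o(\delta)$, condition (b) follows.

*Condition (c).* The law of the process on one cell is $\beta\Lambda+(1-\beta)\Sigma_\pm$, where $\Lambda$ corresponds to the wide bump and $\Sigma_\pm$ to the narrow ones. Thus
$$\Theta\le\beta^{-1}\int\Big(\frac{d\Sigma_+}{d\Lambda}-\frac{d\Sigma_-}{d\Lambda}\Big)^2d\Lambda.$$

Let $q(N)$ be the difference between the probabilities of $N$ points under $\Sigma_+$ and $\Sigma_-$. Taylor's formula and the matching moments give $|q(N)|\le C\beta^m$ for $N<m$. For $N\ge m$ we have $|q(N)|\le\beta^N/N!$.

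Given that there are $N\ge1$ points, their density under either $\Sigma_\pm$ is $Y^{-1}\sum_l\tilde\phi_l^{\otimes N}$. The square of this density, divided by $f_0^{\otimes N}$, has integral at most $Y^{-1}(CY)^N$. Since $\beta^2Y\le1$,
$$\Theta\le\frac C\beta\Big(q(0)^2+\sum_{N\ge1}N!\,q(N)^2\,\frac{(CY)^N}{Y}\Big)\le C\beta^{2m-1}Y^{m-1}.$$
Consequently $M\Theta\le CnY^{-(m-1)(1+2\tau)}\le1/4$ for large $C_0$. Lemma 5 gives $R_n(\mathcal F_b)\ge cn^{-\rho_3}$. □
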